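# Matching the Lagrangian Bound for the Pooling Problem by Piecewise McCormick Relaxations

Claude

*Autonomous unpublished manuscript*

The Lagrangian relaxation of Adhya, Tawarmalani, and Sahinidis convexifies all bilinear terms of a pool together. Piecewise McCormick relaxations treat the terms separately over subdivided quality ranges. We determine how many pieces per quality make the second bound at least as strong as the first on every instance with $l$ qualities and $r\ge2$ products. Instances may have bypass streams and arbitrary finite bounds on the pool qualities and the nonnegative flows. With equal pieces, the number is exactly $\min\{l,2^{r-1}-1\}$. With optimally placed breakpoints, it is of order $\min\{r,\sqrt{r\ln(1+l/r)}\}$. When $l$ and $r/l$ tend to infinity, it is asymptotic to $\sqrt{\pi^3l/8}$, which is attained by Chebyshev spacing refined near the endpoints. We also derive matching worst-case estimates of the branch-and-bound nodes that the Lagrangian bound saves in the absence of cuts and range contraction.

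## 1. Introduction

In a pooling problem, raw materials are mixed in tanks whose contents are then blended into products with quality specifications. Every outflow of a pool carries the same qualities, so the model contains the product of each outflow with each quality. Global optimization algorithms must relax these bilinear terms.

The standard relaxation replaces each term by its McCormick envelopes.[12] One way to improve it is to convexify the terms jointly. The Lagrangian relaxation of Adhya et al.[1] does this for each pool. Those authors showed that it agrees with the McCormick bound for one quality and can be stronger for several. Another way is to cut each quality range into pieces and use the envelopes on each piece.[7,18]

This paper asks how much subdivision the Lagrangian bound is worth. Convergence of the envelopes does not settle the question. The Lagrangian bound may equal the global optimum, and then no positive error can be tolerated. We show that a finite subdivision, independent of the numerical data, nevertheless suffices, and we determine its size. Over all instances of formulation (P) below with $l$ qualities and $r\ge2$ products, the results are as follows.

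1. Equal pieces always match the Lagrangian bound if and only if there are at least $\min\{l,2^{r-1}-1\}$ per quality. The single-quality theorem of Adhya et al. is the case $l=1$.
2. With arbitrary breakpoints, the required number is within absolute constant factors of
$$\Psi(l,r)=\min\left\{r,\sqrt{r\ln(1+l/r)}\right\}.$$
Replacing the grid by any cover with boxes saves at most a constant factor per quality.
3. If $l\to\infty$ and $r/l\to\infty$, the required number is $(1+o(1))\sqrt{\pi^3l/8}\approx1.97\sqrt l$.

Thus equal spacing, which is optimal for the usual error measures of a single term, needs quadratically more pieces than necessary when products are numerous.

Section 2 states the problem, and section 3 reviews earlier work. Section 4 reduces the comparison of bounds to an inclusion between polytopes. Section 5 gives sufficient conditions for that inclusion. Section 6 proves the three results, and section 7 applies them to branch-and-bound.

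## 2. Problem Description

Consider first a pool with outflows $x\in[1,2]^3$, qualities $q\in[0,1]^3$, and net cost
$$x_1-q_1(x_1+x_2-3x_3)-q_2(x_1-3x_2+x_3)-q_3(\tfrac32x_1-x_2-x_3).$$
Proposition 4.2 shows that this cost arises from an actual pooling network. Its optimum and its Lagrangian bound both equal 1. By the proof of theorem 6.1, the McCormick bound is at most $0$ with one piece per quality and at most $3/4$ with two equal pieces. With three equal pieces it is exactly 1.

The general model is that of Adhya et al.[1] The indices $i,j,k,w$ refer to input streams, pools, products, and qualities. The variables are the input flows $f_{ij}$, the outflows $x_{jk}$, and the pool qualities $q_{jw}$. The data are costs $c_{ij}$, prices $d_k$, input qualities $\lambda_{ijw}$, demands $S_k$, and specifications $Z_{kw}$.

(P)
$$\min\ \sum_{i,j}c_{ij}f_{ij}-\sum_{j,k}d_kx_{jk}$$
$$\text{s.t.}\quad\sum_if_{ij}-\sum_kx_{jk}=0,\qquad\sum_k\xi_{jkw}-\sum_i\lambda_{ijw}f_{ij}=0,\tag{1}$$
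$$\sum_jx_{jk}\le S_k,\qquad\sum_j\xi_{jkw}-Z_{kw}\sum_jx_{jk}\le0,\tag{2}$$
$$\xi_{jkw}=x_{jk}q_{jw}.\tag{3}$$

Each of $f,x,q$ has given finite lower and upper bounds. The lower bounds on flows are nonnegative and may be positive. A *bypass* is a pool with one input and fixed qualities. A pool whose qualities are not all fixed is a *mixing pool*.

Dualizing (1) and (2) gives an affine function of $f$ plus, for each pool, a function of the form
$$F=\sum_k\beta_kx_k+\sum_{k,w}\alpha_{kw}\xi_{kw}.\tag{4}$$
The Lagrangian bound $z_{LR}$ is the supremum, over multipliers that are nonnegative on (2), of the minimum of this sum subject to (3) and the bounds.

Given a sub-box $B_j$ of each pool's quality box, let $z_{MC}(B_1,B_2,\dots)$ be the value of the linear program in which (3) is replaced by its McCormick inequalities on these sub-boxes. For a subdivision of the quality ranges, the piecewise bound $z_{PM}$ is the minimum of $z_{MC}$ over all choices of one cell per pool. Breakpoints are specified as fractions of each range.

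## 3. Literature Review

Tawarmalani and Sahinidis[17] compared the Lagrangian relaxation with the $pq$-relaxation, which dominates it when the variable bounds are those implied by the input data. Gupte et al.[8] survey the subsequent relaxations. Dey and Gupte[5] proved that piecewise relaxations of the standard $pq$-formulation are within a factor $r$ of the optimum, and that subdivision does not improve this worst-case factor. Our comparison is between two relaxations of (P), and it remains valid after bounds have been changed by branching. We make no claim of dominance over the $pq$-relaxation.

Piecewise relaxations were developed and tested by Wicaksono and Karimi[18] and Gounaris et al.,[7] among others. Hasan and Karimi[9] and Beach et al.[2] established the optimality of equal pieces for error measures of a single term. Kannan et al.[10] optimize breakpoints numerically for a given instance.

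The closest theoretical work concerns the unpartitioned box. Luedtke et al.[11] compared the McCormick and convex hull gaps of bilinear functions. Boland et al.[4] showed that their worst ratio in $n$ variables has order $\sqrt n$. Their use of random sign matrices at half-integral points underlies our asymptotic lower bounds. Misener et al.[14] characterized the sign patterns for which the envelopes are exact, and lemma 5.1(d) is a known case of this.

In another setting, Bluhm et al.[3] computed, through tensor norms, the contraction toward a center that makes a family of measurements compatible. This is analogous to our inclusion for one centrally placed cell. These results do not determine which subdivisions give exact inclusion in the convex hull. For that question the cells near the boundary matter: they cause both the linear growth for equal pieces and the logarithm in $\Psi$. The function $\Psi$ also appears in Spencer's discrepancy theorem,[16] which we do not use.

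Besides Hoeffding's inequality, we use two probabilistic results.

* *Goldstein.*[6] If $Y_i$ are independent, centered, and have total variance 1, the $L^1$ Wasserstein distance from $\sum Y_i$ to the standard normal law is at most $\sum E|Y_i|^3$.
* *McDiarmid.*[13] If changing the $i$th of several independent arguments changes $g$ by at most $c_i$, then $\Pr(g>Eg+t)\le\exp(-2t^2/\sum c_i^2)$.

## 4. Piecewise Lower Bounding

Consider one pool, and parametrize each flow and quality range by $[0,1]$. The induced affine map of $(x,q,\xi)$ carries McCormick polytopes onto McCormick polytopes. In the new coordinates, (4) is an affine function whose coefficient of $\xi_{kw}$ is a nonnegative multiple of $\alpha_{kw}$. The Lagrangian subproblem minimizes it over
$$H=\operatorname{conv}\{(x,q,xq^T):x\in\{0,1\}^r,\ q\in\{0,1\}^l\},$$
the Boolean quadric polytope[15] of a complete bipartite graph. Equivalently, $H$ consists of the triples $(EX,EQ,EXQ^T)$ of random vectors with entries in $[0,1]$. These entries may always be taken binary.

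For a box $B=\prod_w[a_w,b_w]\subseteq[0,1]^l$ with side lengths $\delta_w=b_w-a_w$, the McCormick polytope $M(B)$ is given by $x\in[0,1]^r$ and
$$a_wx_k\le\xi_{kw}\le b_wx_k,\qquad a_w(1-x_k)\le q_w-\xi_{kw}\le b_w(1-x_k).\tag{5}$$

For an affine function $F$, call $B$ *$F$-safe* if $\min_{M(B)}F\ge\min_HF$. Call $B$ *safe* if this holds for every $F$, that is, if $M(B)\subseteq H$.

**Proposition 4.1.** *If each $B_j$ is $F$-safe for all functions (4) of pool $j$, and in particular if each $B_j$ is safe, then $z_{MC}(B_1,B_2,\dots)\ge z_{LR}$.*

*Proof.* Fix the multipliers. At a feasible point of the linear program, the cost is at least the Lagrangian function. The term of each pool is at least its minimum over $H$, and the term in $f$ is at least its minimum over the bounds. Now take the supremum over the multipliers. □

For a converse, we show that every function (4) is the cost of a pooling network.

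**Proposition 4.2.** *Given $F$ as in (4), a flow box in $\mathbb R^r_+$, and $p\ge1$, there is an instance of (P) with $l$ qualities, $r$ products, $rl$ bypasses, and $p$ mixing pools that has the following properties. Each mixing pool has $l+1$ inputs, the given flow box, and the quality box $[0,1]^l$. The optimum and $z_{LR}$ both equal $p$ times the minimum of $F$ subject to (3) and these bounds. On any sub-boxes for the mixing pools, the McCormick bound is the sum of the minima of $F$ over their McCormick polytopes.*

*Proof.* Let $a_0=\max|\alpha_{kw}|$, $Z=0$, and $d_k=-\beta_k$. Feed each mixing pool with one stream of quality vector $0$ and cost $0$, and with streams of quality vectors $le_1,\dots,le_l$, each of cost $-a_0l$. Bypass $(k,w)$ has quality vector $-e_w$ and cost $d_k+\alpha_{kw}+a_0$, and it may serve only product $k$. Let the remaining lower bounds on flows be zero, and let the remaining capacities and the demands be large enough to be inactive.

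At any McCormick point of a mixing pool, $0\le\xi_{jkw}\le x_{jk}$. Hence (1) determines nonnegative input flows, whose cost is $-a_0\sum_{k,w}\xi_{jkw}$. The specification for $(k,w)$ requires the flow in bypass $(k,w)$ to be at least $\sum_j\xi_{jkw}$, summed over the mixing pools. That flow has net unit cost $\alpha_{kw}+a_0\ge0$. Eliminating the input and bypass flows therefore leaves the cost $\sum_jF(x_j,\xi_j)$, both in (P) and in its relaxations.

Finally, choose the multiplier $\alpha_{kw}+a_0$ for each specification and $-a_0$ for each quality balance of a mixing pool. For the mass balance of a bypass choose the negative of its input cost, and set all other multipliers to zero. The input and bypass flows cancel, and the Lagrangian function is $\sum_jF(x_j,\xi_j)$. □

The negative data are inessential. One may add a constant to all qualities and specifications, and another to all costs and prices.

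**Corollary 4.3.** *If $B$ is not safe for $r$ products, then $z_{MC}(B)<z_{LR}$ for some instance with one mixing pool and $r+1$ products.*

*Proof.* Separate a point of $M(B)$ from $H$ by a linear function. Add a product whose flow is fixed at 1, so that $\xi_{r+1,w}=q_w$. The separating function then has the form (4), and proposition 4.2 applies. □

## 5. Properties of Safe Boxes

The basic observation is that safety is a convex condition on the endpoints of a box.

**Lemma 5.1.**

*(a) A sub-box of an $F$-safe box is $F$-safe.*

*(b) A Minkowski convex combination of $F$-safe boxes is $F$-safe.*

*(c) Adding, deleting, or moving a side of length zero does not affect safety. Consequently, deleting any side preserves safety.*

*(d) Suppose $\varepsilon\in\{\pm1\}^r$ is such that, for each $w$ with $\delta_w>0$, the numbers $\varepsilon_k\alpha_{kw}$ are all nonnegative or all nonpositive. Here $\alpha_{kw}$ is the coefficient of $\xi_{kw}$ in $F$. Then $B$ is $F$-safe.*

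*Proof.* Part (a) follows from (5). The polytope $M(B)$ is the image of $M([0,1]^l)$ under the map $(x,s,\zeta)\mapsto(x,q,\xi)$ with
$$q_w=a_w+\delta_ws_w,\qquad\xi_{kw}=a_wx_k+\delta_w\zeta_{kw}.\tag{6}$$
Thus $\min_{M(B)}F$ is a minimum of affine functions of $(a,b)$. It is concave, which gives (b). A side of length zero forces $q_w=a_w$ and $\xi_{kw}=a_wx_k$. These values are realized by the constant $Q_w=a_w$, which gives (c).

For (d), substitute (6) and complement suitable variables $x_k$ and $s_w$ so that all coefficients of $\zeta$ are nonpositive. Take one uniform random variable $\tau$ on $[0,1]$, and let $X_k$ and $S_w$ indicate $\tau\le x_k$ and $\tau\le s_w$. Then $EX_kS_w=\min\{x_k,s_w\}\ge\zeta_{kw}$. Reversing the substitutions gives a point of $H$ whose value is no larger. □

**Lemma 5.2.** *Partition the qualities into groups $G_1,\dots,G_g$, and let $\theta_i>0$ sum to 1. Let $B\subseteq B'\subseteq[0,1]^l$ be boxes with $\delta_w\le\theta_i\delta'_w$ for $w\in G_i$. Suppose that, for each $i$, shrinking the sides of $B'$ outside $G_i$ to arbitrary points of those sides gives an $F$-safe box. Then $B$ is $F$-safe.*

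*Proof.* Let $w\in G_i$, and let $I'_w$ be the corresponding side of $B'$. As $t$ ranges over $I'_w$, the sets $\theta_iI'_w+(1-\theta_i)t$ range over all its subintervals of length $\theta_i\delta'_w$. Choose $t_w$ so that this set contains $[a_w,b_w]$. Let $B^i$ have sides $I'_w$ in $G_i$ and $\{t_w\}$ elsewhere. Then $B\subseteq\sum_i\theta_iB^i$, and lemma 5.1(a,b) applies. □

Away from the boundary, larger boxes are safe. To prove this, we construct random vectors with prescribed covariances. At a point of $M(B)$, put
$$\Gamma_{kw}=\xi_{kw}-x_kq_w=(1-x_k)\xi_{kw}-x_k(q_w-\xi_{kw}).$$
By (5),
$$|\Gamma_{kw}|\le\delta_w\,x_k(1-x_k).\tag{7}$$
We write $\bar t=\min\{t,1-t\}$.

**Lemma 5.3.** *Let $Y_1,\dots,Y_n$ be independent Bernoulli variables with variances $\sigma_i^2$. Let $0<t<1$ and $0\le\omega_i\le1/2$, and assume*
$$V:=\sum_i\omega_i^2\sigma_i^2\le\tfrac16\ln(1/\bar t).$$
*If $|\gamma_i|\le\bar t\omega_i\sigma_i^2/7$ for all $i$, then some function $T$ of $Y$ with values in $[0,1]$ has $ET=t$ and $\operatorname{Cov}(T,Y_i)=\gamma_i$ for all $i$.*

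*Proof.* Replacing $T$ by $1-T$ if necessary, assume $t\le1/2$. The attainable covariance vectors form a compact convex set. By separation, it suffices to find, for each sign vector $\varepsilon$, a function $T$ of mean $t$ with $\varepsilon_i\operatorname{Cov}(T,Y_i)\ge t\omega_i\sigma_i^2/7$ for all $i$.

Set
$$R=\sum_i\varepsilon_i\omega_i(Y_i-EY_i),\qquad L=se^R,\qquad T=\frac L{1+L},$$
where $s>0$ is chosen so that $ET=t$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{-R}\le e^V$ and $Ee^{2R}\le e^{4V}$. Jensen's inequality gives $1/t\le E(1/T)\le1+e^V/s$, so $s\le2te^V$. Therefore $EL^2\le4t^2e^{6V}\le4t$. Since $L\le T+L^2$, it follows that $EL\le5t$. By Cauchy–Schwarz, $t^2\le E[T(1-T)]\,EL$, and hence
$$E[T(1-T)]\ge t/5.$$

Fix all variables except $Y_i$. Let $T_+\ge T_-$ be the two values of $T$, whose odds have ratio $e^{\omega_i}$. For either value of $T$,
$$T_+-T_-=(1-e^{-\omega_i})T_+(1-T_-)\ge\tfrac34\omega_iT(1-T).$$
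Thus $\varepsilon_i\operatorname{Cov}(T,Y_i)=\sigma_i^2E(T_+-T_-)\ge\frac3{20}t\omega_i\sigma_i^2$, which is enough. □

For an interval $[a,b]\subseteq[0,1]$, let $\delta=b-a$ and $\rho=\min\{a,1-b\}$. We say that the interval has

* *type 1* if $\delta\le1/\min\{l,2^{r-1}\}$;
* *type 2* if $\rho\ge1/l$ and $\delta\le\frac1{30}\sqrt{\rho/l}$;
* *type 3* if $\rho\ge2^{-r}$ and $\delta\le\frac\rho{14}\sqrt{\ln(1/\rho)/r}$.

**Proposition 5.4.** *A box is safe if all its sides of positive length have a common type.*

*Proof.* *Type 1.* Given $F$, group the qualities by the sign vector of $(\alpha_{kw})_k$ up to negation, counting zero as positive. There are $g\le\min\{l,2^{r-1}\}$ groups. Apply lemmas 5.1(d) and 5.2 with $B'=[0,1]^l$ and $\theta_i=1/g$.

For the other types, delete the sides of length zero and fix a point of $M(B)$. We need random vectors $X,Q$ with means $x,q$ and cross-covariances $\Gamma$.

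*Type 2.* Let the $Q_w$ be independent Bernoulli variables with means $q_w$. Their variances satisfy $\sigma_w^2\ge\rho_w/2\ge1/(2l)$. With $\omega_w=1/(3\sigma_w\sqrt l)$, we get $\omega_w\le1/2$ and $V\le1/9<\frac16\ln2$. By (7),
$$|\Gamma_{kw}|\le\frac{\bar x_k\sigma_w}{21\sqrt l}=\frac{\bar x_k\omega_w\sigma_w^2}7.$$
Lemma 5.3 supplies each $X_k$ as a function of $Q$. If $x_k\in\{0,1\}$, take $X_k$ constant.

*Type 3.* Let the $X_k$ be independent Bernoulli variables with means $x_k$. For each $w$, take $t=q_w$ and all weights equal to $\omega=\frac12\sqrt{\ln(1/\bar t)/r}$. Then $\omega\le1/2$ and $V\le\frac1{16}\ln(1/\bar t)$. The function $u\sqrt{\ln(1/u)}$ increases on $(0,1/2]$, so $\delta_w\le\bar t\omega/7$. By (7), lemma 5.3 supplies $Q_w$ as a function of $X$. □

## 6. Comparisons of Bounds

### 6.1. Equal Pieces

**Theorem 6.1.** *Let $r\ge2$, and cut every quality range into $N$ equal pieces. Then $z_{PM}\ge z_{LR}$ for all instances of (P) with $l$ qualities and $r$ products if and only if*
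$$N\ge\min\{l,\,2^{r-1}-1\}.$$

*Proof.* Denote the minimum by $n$.

⇐ Fix a cell and a function (4). In the original units, nonnegativity of the flow bounds and the McCormick inequalities give $a_wx_k\le\xi_{kw}\le b_wx_k$. Suppose the column $(\alpha_{kw})_k$ is nonnegative. Since (4) has no term in $q$, replacing $q_w$ by $a_w$ and $\xi_{kw}$ by $a_wx_k$ does not increase $F$. We may therefore shrink that side to $\{a_w\}$. Likewise, we may shrink the side of a nonpositive column to $\{b_w\}$.

If no column remains, the cell has become a point and is safe. Otherwise the remaining columns have nonconstant sign vectors, which form $g\le n$ classes up to negation. Their normalized sides have length $1/N\le1/g$. Let $B'$ have side $[0,1]$ for these columns and keep the shrunken sides, which may be assigned to any class. Lemmas 5.1(d) and 5.2, with $\theta_i=1/g$, show that the cell is $F$-safe. Proposition 4.1 completes this direction.

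⇒ Take the flow box $[1,2]^r$. Choose distinct vertices $v^1,\dots,v^n$ with first coordinate 2, none equal to $(2,\dots,2)$. With $D=\{k:v^w_k=2\}$, define the linear form
$$g_w(x)=\frac{x_1}2+2r\left(\frac1{2|D|}\sum_{k\in D}x_k-\frac1{r-|D|}\sum_{k\notin D}x_k\right).$$
The bracket is zero at $v^w$ and at most $-1/(2r)$ at every other vertex. Hence $g_w(v^w)=1$, and $g_w\le0$ at the other vertices. Checking vertices shows that
$$F=x_1-\sum_{w\le n}q_wg_w(x)$$
has minimum 1 on $[1,2]^r\times[0,1]^l$. This function has the form (4).

On the cell $[0,1/N]^l$, take $x_k=3/2$. For $w\le n$ take $q_w=1/(2N)$ and $\xi_{kw}=v_k^w/(2N)$, and for $w>n$ take zeros. For each $w\le n$, these values are the average of the exact points with $(x,q_w)=(v^w,1/N)$ and $(3\cdot\mathbf1-v^w,0)$. They therefore satisfy the McCormick inequalities. The value of $F$ is $3/2-n/(2N)$, which is less than 1 when $N<n$. Proposition 4.2 gives the required instance. □

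### 6.2. Arbitrary Pieces

Let $N(l,r)$ be the least $N$ for which $[0,1]^l$ has a grid with at most $N$ pieces per coordinate and all cells safe. The breakpoints may differ between coordinates. Let $K(l,r)$ be the least number of safe boxes that cover $[0,1]^l$. Clearly $K(l,r)\le N(l,r)^l$.

By proposition 4.1 and corollary 4.3, the number of pieces needed to guarantee $z_{PM}\ge z_{LR}$ with $r\ge2$ products lies between $N(l,r-1)$ and $N(l,r)$. Since $\Psi(l,r-1)\ge\Psi(l,r)/2$, theorems 6.3 and 6.5 below give results 2 and 3 of the introduction.

We begin with a restriction on the size of a safe box. For any sign matrix $A$, the polytope $M(B)$ contains the point with
$$x_k=\tfrac12,\qquad q_w=\tfrac12(a_w+b_w),\qquad\Gamma_{kw}=\tfrac14A_{kw}\delta_w.\tag{8}$$

**Lemma 6.2.** *Let $0<t\le1$. If a box in $[0,t]^n$ is safe for $r$ products, then*
$$\sum_w\delta_w\le\sqrt{8nt}+nt\sqrt{8\ln(2e/t)/r}.\tag{9}$$
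*In particular, every safe box in $[0,1]^n$ satisfies $\sum_w\delta_w\le7n/\sqrt{\min\{n,r\}}$.*

*Proof.* Choose $A\in\{\pm1\}^{r\times n}$ uniformly. Let $u\in\{\pm1\}^r$, and let $v\in\{0,1\}^n$ have $s\ge1$ ones. Hoeffding's inequality gives
$$\Pr\left(u^TAv>\sqrt{2rs\,(r+s\ln(2en/s))}\right)\le e^{-r}(2en/s)^{-s}.$$
There are at most $2^r(en/s)^s$ such pairs for each $s$, so these probabilities sum to less than 1. Hence some $A$ satisfies $\|Av\|_1\le\varphi(\|v\|_1)$ for all binary $v$, where
$$\varphi(s)=r\sqrt{2s}+s\sqrt{2r\ln(2en/s)},\qquad\varphi(0)=0.$$
This function is increasing and concave on $[0,n]$. Represent the point (8) by binary random vectors $X,Q$. Since $E\|Q\|_1\le nt$,
$$\frac r4\sum_w\delta_w=E\left[(X-\tfrac12\mathbf1)^TAQ\right]\le\tfrac12E\varphi(\|Q\|_1)\le\tfrac12\varphi(nt).$$
This is (9). The last assertion follows by taking $t=1$. □

**Theorem 6.3.** *There are absolute constants $c_1,c_2>0$ such that, for all $l,r\ge1$,*
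$$c_1\Psi(l,r)\le K(l,r)^{1/l}\le N(l,r)\le c_2\Psi(l,r).$$

*Proof.* Write $J_i=[2^{-i},2^{1-i}]$, and note that $\sqrt{\ln2}\le\Psi\le\min\{r,\sqrt l\}$.

*Upper bound.* Let $n=\min\{l,2^{r-1}\}$. If $n=1$, the whole cube is safe. Otherwise put $h=\lfloor\log_2n\rfloor$. The two halves of $[0,2^{-h}]$ have type 1. For $2\le i\le h$, the interval $J_i$ can be cut into $\lceil30\sqrt{l2^{-i}}\rceil$ equal pieces of type 2, or into $\lceil17\sqrt{r/i}\rceil$ equal pieces of type 3. Choose the smaller number, and reflect the construction about $1/2$.

Now cut every piece into three equal parts. Group the sides of a cell by the type of the piece they came from. Proposition 5.4 and lemma 5.2, with all weights $1/3$, show that every cell is safe.

Both square roots above are at least 1, so the number of pieces is $O(1+\Sigma)$, where
$$\Sigma=\sum_{i=2}^h\min\left\{\sqrt{l2^{-i}},\sqrt{r/i}\right\}.$$
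Always $\Sigma\le2\sqrt{rh}\le2r$. If $l\le r$, then $\Sigma\le2\sqrt l$ and $l\ln2\le r\ln(1+l/r)$. If $l>r$, splitting the sum at $i_0=\lceil\log_2(1+l/r)\rceil$ gives $\Sigma\le2\sqrt{ri_0}+3\sqrt r$. Thus $\Sigma=O(\Psi)$.

*Lower bound.* Let $m=\min\{l,r\}$. By lemma 6.2 and the arithmetic–geometric mean inequality, a safe box has volume at most $(7/\sqrt m)^l$. Hence $K^{1/l}\ge\sqrt m/7$. This suffices if $l<2r$ or $r<256$, because then $\Psi\le16\sqrt m$.

In the remaining case, put
$$h=\left\lfloor\min\{\log_2(l/r),\,r/256\}\right\rfloor\ge1,$$
so that $\sqrt{rh}\ge\Psi/23$. Let $\mu$ have density $2^i$ on $J_i$ for $1\le i\le h$, and density zero elsewhere. Its total mass is $h$.

Consider a safe box with sides $I_w$, and set $\Lambda=\sum_w\mu(I_w)$. Let $n_i$ be the number of sides that meet $J_i$ in positive length. By lemma 5.1(a,c), these $n_i$ intersections form a safe box. Applying (9) with $t=2^{1-i}$ and $\ln(2e/t)\le2h$ gives
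$$\sum_w\mu(I_w\cap J_i)\le4\sqrt{l2^i}+8n_i\sqrt{h/r}.$$
An interval overlaps at most two of the $J_i$ without containing them. Hence $\sum_in_i\le2l+\Lambda$. Summing over $i$, and using $2^h\le l/r$ and $h\le r/256$, we obtain
$$\Lambda\le14\sqrt{l2^h}+8(2l+\Lambda)\sqrt{h/r}\le30\,l\sqrt{h/r}+\Lambda/2.$$
The box therefore has product measure at most $(\Lambda/l)^l\le(60\sqrt{h/r})^l$. The cube has product measure $h^l$, so $K^{1/l}\ge\sqrt{rh}/60$. □

### 6.3. Many Products

When the products greatly outnumber the qualities, the leading constant can be determined. Put $\kappa=\sqrt{8/\pi}$ and $\sigma(t)=\sqrt{t(1-t)}$.

**Lemma 6.4.** *Fix $0<\eta<1/2$ and $0<\kappa'<\kappa$. For all sufficiently large $l$ and every $r$, a box in $[\eta,1-\eta]^l$ is safe provided that $\delta_w\le\kappa'\sigma(t)/\sqrt l$ for every $w$ and every $t\in[a_w,b_w]$.*

*Proof.* Fix a point of $M(B)$. Let the $Q_w$ be independent Bernoulli variables with means $q_w$, and put $W_w=(Q_w-q_w)/\sigma(q_w)$. With $\sigma_0=\sigma(\eta)$, we have $|W_w|\le1/\sigma_0$. For a vector $y$ and a scalar $x\in[0,1]$, define
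$$G_y(x)=\max\{E[X\,y^TW]:0\le X\le1,\ EX=x\},$$
where $X$ is a function of $Q$. By (7) and separation, it suffices to prove
$$G_y(x)\ge\kappa'x(1-x)\quad\text{whenever }\|y\|_1=\sqrt l.\tag{10}$$

The function $G_y$ is concave and vanishes at 0 and 1. Taking conditional expectations shows that allowing $X$ further randomness does not change it. Thus it depends only on the law of $y^TW$. By coupling, a change in that law changes it by at most the $L^1$ Wasserstein distance. By independence, setting entries of $y$ to zero cannot increase it.

Write $\kappa'=(1-\gamma)^2\kappa$ with $0<\gamma<1$, and call $y_w$ large if $|y_w|>l^{-1/4}$.

Suppose first that the absolute values of the large entries sum to at least $\gamma\sqrt l$. Then $\|y\|_2^2\ge\gamma l^{1/4}$. Apply lemma 5.3 with $\omega_w=\sigma_0|y_w|/(2\sigma(q_w)\|y\|_2)$, for which $V\le1/16$. It gives $G_y(x)\ge\bar x\sigma_0\|y\|_2/14$, and (10) follows for large $l$.

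Otherwise, setting the large entries to zero leaves a vector $y'$ with $\|y'\|_2\ge1-\gamma$. By Goldstein's bound, $y'^TW/\|y'\|_2$ is within
$$\epsilon_l=\frac{l^{-1/4}}{(1-\gamma)\sigma_0}$$
of the standard normal law. For that law the maximum equals $U(x)$, the normal density at the $x$-quantile. Hence
$$G_y(x)\ge(1-\gamma)\max\{0,U(x)-\epsilon_l\}.\tag{11}$$

We next check that $U(x)\ge\kappa x(1-x)$. The difference $D$ of the two sides is symmetric about $1/2$ and has $D(0)=D(1/2)=D'(1/2)=0$. Since $U''=-1/U$, the second derivative $D''=2\kappa-1/U$ increases on $(0,1/2]$ from $-\infty$ to a positive value. So $D$ is nonnegative on its convex part, which ends at $1/2$, and then on its concave part, which starts at 0.

Since $U(x)/x\to\infty$ as $x\to0$, we may fix $x_0\in(0,1/2)$ with $U(x_0)\ge\kappa x_0$. For large $l$, (11) gives $G_y\ge(1-\gamma)^2U$ on $[x_0,1-x_0]$, which proves (10) there. For $x<x_0$, concavity gives $G_y(x)\ge xG_y(x_0)/x_0\ge\kappa'x$. The case $x>1-x_0$ is symmetric. □

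**Theorem 6.5.** *As $l\to\infty$, we have $N(l,r)\le(1+o(1))\sqrt{\pi^3l/8}$ uniformly in $r$. If also $r/l\to\infty$, then*
$$N(l,r)\sim K(l,r)^{1/l}\sim\sqrt{\pi^3l/8}.$$

*Proof.* Let $\mu$ now have density $1/\sigma(t)$ on $(0,1)$. Its mass is $\pi$, and $\pi/\kappa=\sqrt{\pi^3/8}$. Intervals of equal $\mu$-measure have Chebyshev spacing, that is, equal steps in $\vartheta$ where $t=\sin^2(\vartheta/2)$.

*Upper bound.* Fix an integer $\nu\ge3$ and a power of two $\eta\le1/4$, and put $\theta=1-2/\nu$. Cut $[\eta,1-\eta]$ into as few intervals as possible of equal measure at most $\theta^2\kappa/\sqrt l$. Fix $\kappa'\in(\theta\kappa,\kappa)$. For large $l$, each piece lies in a subinterval of $[\eta,1-\eta]$ that is $1/\theta$ times as long and meets the condition of lemma 6.4. This holds because the lengths tend to zero and $\sigma$ is continuous and positive on $[\eta,1-\eta]$.

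Cut the two end intervals as in the proof of theorem 6.3, taking $h=\lfloor\log_2l\rfloor$ and using only types 1 and 2. This takes $O(\sqrt{\eta l})$ pieces, whatever the value of $r$. Cut each of these into $\nu$ equal parts.

Lemma 5.2 with weights $(\theta,1/\nu,1/\nu)$, together with lemma 5.1(c), proposition 5.4, and lemma 6.4, shows that every cell is safe. The number of pieces is at most
$$\frac{\pi\sqrt l}{\theta^2\kappa}+1+O(\nu\sqrt{\eta l}).$$
Let $l\to\infty$, then $\eta\to0$, then $\nu\to\infty$.

*Lower bound.* Fix $0<\eta<1/2$ and $\gamma>0$, and assume $r\ge l$. Let $B\subseteq[\eta,1-\eta]^l$ be safe, with sides $I_w$ and midpoint $q$. As $Q$ ranges over $\{0,1\}^l$, the vector $W$ with entries $(Q_w-q_w)/\sigma(q_w)$ takes $2^l$ values $v$.

For a uniform sign matrix $A$ and each such $v$, Goldstein's bound gives $E\|Av\|_1\le r(\frac\kappa2\|v\|_2+\|v\|_\infty)$. By McDiarmid's inequality, $\|Av\|_1$ exceeds its mean by more than $\sqrt{2rl}\,\|v\|_2$ with probability at most $e^{-l}$. Hence some $A$ satisfies, for all these $v$,
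$$\|Av\|_1\le r\left[\left(\kappa/2+\sqrt{2l/r}\right)\|v\|_2+1/\sigma(\eta)\right].$$
Represent the point (8) for this $A$ by binary vectors $X,Q$. Whatever their joint law, $E\|W\|_2^2=l$. Therefore
$$\sum_w\frac{\delta_w}{\sigma(q_w)}=\frac4rE\left[(X-\tfrac12\mathbf1)^TAW\right]\le\left(\kappa+\sqrt{8l/r}\right)\sqrt l+\frac2{\sigma(\eta)}.$$

By lemmas 5.1(c) and 6.2, at most $49/\gamma^2$ sides are longer than $\gamma$, and each has measure at most $\pi$. On every other side, $\sigma(q_w)^2\le\sigma(t)^2+\gamma/2$ and $\sigma(t)^2\ge\eta/2$. This gives $\mu(I_w)\le(1+\gamma/\eta)\delta_w/\sigma(q_w)$. Consequently, uniformly over such boxes,
$$\sum_w\mu(I_w)\le(1+\gamma/\eta)(\kappa+o(1))\sqrt l.$$
Intersect a safe cover with $[\eta,1-\eta]^l$ and compare product measures. The arithmetic–geometric mean inequality yields
$$K^{1/l}\ge\frac{\mu([\eta,1-\eta])\,\sqrt l}{(1+\gamma/\eta)(\kappa+o(1))}.$$
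Let $\gamma\to0$ and then $\eta\to0$. □

## 7. Lagrangian and McCormick Branch-and-Bound

The subdivisions above serve all instances at once. A branch-and-bound tree can adapt to one instance, but in the worst case it faces a similar cost.

We consider trees in which each branching splits the range of one quality or outflow of a mixing pool, at any point. No cuts or range contraction are used. A tree *proves* $z$ if the relaxation has value at least $z$ at every leaf.

**Theorem 7.1.**

*(a) Consider an instance with $p$ mixing pools, and let $m=\min\{l,r\}$. A tree with $T$ leaves that proves $z$ by Lagrangian bounds extends to a tree with at most $T(c_2\sqrt m)^{mp}$ leaves that proves $z$ by McCormick bounds.*

*(b) For all $m,p\ge1$, there is an instance with $p$ mixing pools, $m$ qualities, $m+1$ products, and polynomially many streams whose optimum $z^*<0$ equals the Lagrangian bound at the root. Every tree that proves even $2z^*$ for this instance by McCormick bounds has at least $(\sqrt m/6)^{mp}$ leaves.*

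*Proof.* (a) Each leaf is an instance of (P). If $l\le r$, subdivide the qualities of its mixing pools by theorem 6.3, use $\Psi(l,r)\le\sqrt l$, and apply proposition 4.1. If $r<l$, subdivide the outflows instead. This is valid because $H$ and the McCormick inequalities are symmetric under exchanging $x$ and $q$.

(b) By Hoeffding's inequality and $4^me^{-2m}<1$, some $A\in\{\pm1\}^{m\times m}$ satisfies
$$0<\Lambda:=\max_{u,v\in[-1,1]^m}u^TAv\le2m^{3/2}.$$
Apply proposition 4.2 to the flow box $[0,1]^m\times\{1\}$ and the function
$$F=\sum_{k,w\le m}A_{kw}(2x_k-x_{m+1})(2q_w-1).$$
Then $z^*=z_{LR}=-p\Lambda$.

Let a leaf have flow widths $\epsilon_{jk}$, for $k\le m$, and quality widths $\delta_{jw}$. Put $P_j=(\sum_k\epsilon_{jk})(\sum_w\delta_{jw})$. At the center of the leaf, the McCormick inequalities allow
$$\xi_{jkw}=x_{jk}q_{jw}-\tfrac14A_{kw}\epsilon_{jk}\delta_{jw}\qquad(k\le m).$$
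The bound at the leaf is therefore at most $p\Lambda-\sum_jP_j$. To prove $2z^*$, we need $\sum_jP_j\le3p\Lambda\le6pm^{3/2}$. By the arithmetic–geometric mean inequality, the volume of the leaf is at most
$$\prod_j(P_j/m^2)^m\le(6/\sqrt m)^{mp}.$$
The leaves cover a box of volume 1, and the claim follows. □

The Lagrangian subproblem of a pool can be solved by enumerating the $2^m$ vertices of its smaller set of variables. On the instances in (b), the saving in nodes therefore outgrows the cost of this enumeration, even with one mixing pool.

## 8. Conclusions

A fixed subdivision of the quality ranges makes termwise envelopes at least as strong as the Lagrangian relaxation on every instance of (P) of given dimensions. We determined the required number of equal pieces exactly, the number of arbitrary pieces up to constant factors, and the leading constant when $l$ and $r/l$ are large. The efficient subdivisions concentrate their breakpoints near the ends of each range.

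Safety is a property of the polytopes alone. The grids of theorems 6.3 and 6.5 therefore apply to any bilinear program with two groups of bounded variables. On these grids, every point of the piecewise relaxation satisfies all valid inequalities of the bipartite Boolean quadric polytope of the original box.

All of these results concern the worst case, and no computations are reported. Particular instances may need far fewer pieces. The leading constant when $r/l$ stays bounded remains open.

## Literature Cited

(1) Adhya, N.; Tawarmalani, M.; Sahinidis, N. V. A Lagrangian Approach to the Pooling Problem. *Ind. Eng. Chem. Res.* **1999**, *38*, 1956–1972.

(2) Beach, B.; Burlacu, R.; Bärmann, A.; Hager, L.; Hildebrand, R. Enhancements of Discretization Approaches for Non-Convex Mixed-Integer Quadratically Constraint Quadratic Programming: Part II. arXiv:2302.01164.

(3) Bluhm, A.; Jenčová, A.; Nechita, I. Incompatibility in General Probabilistic Theories, Generalized Spectrahedra, and Tensor Norms. arXiv:2011.06497.

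(4) Boland, N.; Dey, S. S.; Kalinowski, T.; Molinaro, M.; Rigterink, F. Bounding the Gap between the McCormick Relaxation and the Convex Hull for Bilinear Functions. *Math. Program.* **2017**, *162*, 523–535.

(5) Dey, S. S.; Gupte, A. Analysis of MILP Techniques for the Pooling Problem. *Oper. Res.* **2015**, *63*, 412–427.

(6) Goldstein, L. Bounds on the Constant in the Mean Central Limit Theorem. *Ann. Probab.* **2010**, *38*, 1672–1689.

(7) Gounaris, C. E.; Misener, R.; Floudas, C. A. Computational Comparison of Piecewise-Linear Relaxations for Pooling Problems. *Ind. Eng. Chem. Res.* **2009**, *48*, 5742–5766.

(8) Gupte, A.; Ahmed, S.; Dey, S. S.; Cheon, M. S. Relaxations and Discretizations for the Pooling Problem. *J. Global Optim.* **2017**, *67*, 631–669.

(9) Hasan, M. M. F.; Karimi, I. A. Piecewise Linear Relaxation of Bilinear Programs Using Bivariate Partitioning. *AIChE J.* **2010**, *56*, 1880–1893.

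(10) Kannan, R.; Nagarajan, H.; Deka, D. Strong Partitioning and a Machine Learning Approximation for Accelerating the Global Optimization of Nonconvex QCQPs. arXiv:2301.00306.

(11) Luedtke, J.; Namazifar, M.; Linderoth, J. Some Results on the Strength of Relaxations of Multilinear Functions. *Math. Program.* **2012**, *136*, 325–351.

(12) McCormick, G. P. Computability of Global Solutions to Factorable Nonconvex Programs: Part I. *Math. Program.* **1976**, *10*, 147–175.

(13) McDiarmid, C. On the Method of Bounded Differences. In *Surveys in Combinatorics*; Cambridge University Press: Cambridge, 1989; pp 148–188.

(14) Misener, R.; Smadbeck, J. B.; Floudas, C. A. Dynamically Generated Cutting Planes for Mixed-Integer Quadratically Constrained Quadratic Programs and Their Incorporation into GloMIQO 2. *Optim. Methods Softw.* **2015**, *30*, 215–249.

(15) Padberg, M. The Boolean Quadric Polytope: Some Characteristics, Facets and Relatives. *Math. Program.* **1989**, *45*, 139–172.

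(16) Spencer, J. Six Standard Deviations Suffice. *Trans. Amer. Math. Soc.* **1985**, *289*, 679–706.

(17) Tawarmalani, M.; Sahinidis, N. V. *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*; Kluwer: Dordrecht, 2002; Chapter 9.

(18) Wicaksono, D. S.; Karimi, I. A. Piecewise MILP Under- and Overestimators for Global Optimization of Bilinear Programs. *AIChE J.* **2008**, *54*, 991–1008.
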